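\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[letterpaper, top=2.54cm, bottom=2.54cm, left=2.18cm, right=2.18cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}^{\mathcal F_t}}
\newcommand{\tr}{\operatorname{tr}}

\title{Certified Nash Equilibrium Learning for Linear-Quadratic Jump-Diffusion Games: A Short Proof via the Second-Moment Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorems of Wang, Li, Fan, Shen, and Xu for infinite-horizon \(N\)-player linear-quadratic jump-diffusion games with positive definite cost weights. Under conditions on a ball around the initial feedback, these theorems state that exact simultaneous policy iteration stays mean-square stabilizing and converges geometrically to a closed-loop Nash equilibrium. Our proof applies It\^o's formula once and then works with the linear flow of second moments. It needs no Lyapunov stability criterion, implicit function theorem, vanishing-window limit, or perturbation estimate for the closed-loop coefficients. It also shows that the stability test in the original convergence certificate can be deleted, because the remaining conditions force the whole ball to be stabilizing. Convergence of off-policy Q-learning, with exact expectations and a full-rank regression, follows from the same It\^o identity. An example shows that the reduced certificate applies to strictly more initial feedbacks.
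\end{abstract}

\section{Introduction}
When several agents steer one stochastic system, each of them may affect its drift, its volatility, and the size of its jumps. If the dynamics are linear and the costs are quadratic, a natural way to seek a Nash equilibrium is to evaluate the current feedback gains and then improve all of them together. This iteration need not lower every player's cost, so both its stability and its convergence require proof.

For a single linear-quadratic (LQ) controller, policy iteration goes back to Kleinman~\cite{kleinman}. Vrabie et al.~\cite{vrabie} carried out the evaluation step with integrals along trajectories, and Li et al.~\cite{li} extended this method to multiplicative noise. For LQ games with Brownian noise, Handwerker et al.\ studied sequential updates~\cite{hand1} and coupled updates~\cite{hand2} by linearizing at a given equilibrium. Wang, Li, Fan, Shen, and Xu~\cite{wang} allowed Poisson jumps and centered their conditions at the initial feedback, so that the existence of an equilibrium is a conclusion. They proved local geometric convergence, gave a sufficient certificate for it, and transferred the convergence to off-policy Q-learning~\cite[Theorems~1--3]{wang}. These are the results that we reprove. We know of no other proof of them.

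The contraction argument in~\cite{wang} is brief, and we keep it. Most of the work lies in two other places. First, the algorithms must be identified with a smooth map whose fixed points are equilibria. For this, \cite{wang} uses a Lyapunov stability theorem stated without proof, three It\^o computations, a limit over shrinking sampling windows, and the implicit function theorem. Second, the ball must be shown to consist of stabilizing gains. For this, \cite{wang} assumes a Lyapunov inequality with a sufficient margin and estimates the drift, diffusion, and jump perturbations separately.

We handle both tasks with the flow \(\exp(s\mathcal L_K)\) of the Lyapunov operator, which transports the second moments of the closed-loop state. The paper makes three contributions.
\begin{enumerate}
\item \textbf{A short proof of local convergence.} Theorem~\ref{thm:pi} has the hypotheses, conclusions, and rate of~\cite[Theorem~1]{wang}. A decaying flow fixes no nonzero matrix, and this one fact shows that both the Lyapunov equation and the integral evaluation equation have a unique solution. A single sampling window of any length is enough.
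\item \textbf{A certificate with no stability test.} Theorem~\ref{thm:cert} is~\cite[Theorem~2]{wang} with its Lyapunov margin hypothesis deleted. If stability were lost inside the ball, the value matrices would blow up. The other conditions allow this only in a direction that no player can influence, and such a direction is ruled out by stability at the center.
\item \textbf{Q-learning with no further computation.} The off-policy regression is our single It\^o identity, rearranged. Under exact expectations and full column rank, this gives Theorem~\ref{thm:q}, which contains~\cite[Theorem~3]{wang}.
\end{enumerate}

The tools are classical. For the second-moment description of stability see Damm~\cite{damm}, and for verification by a nonnegative Hamiltonian see Willems~\cite{willems}. Rational dependence of the cost on the gain, and its blow-up at the stability boundary, are familiar in LQ policy optimization~\cite{bu}. Handwerker et al.~\cite[Lemma~2]{hand2} observed, for a simple critical eigenvalue, that the divergent parts of the players' values are proportional. We use a cruder comparison that needs no spectral assumption. The last step of Theorem~\ref{thm:cert} is the unremovable-mode argument of the Hautus test, whose stochastic form appears in~\cite{zhang}. What we add is the shorter route and the redundancy of the stability test.

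Section~\ref{sec:game} sets up the game and verifies equilibria. Section~\ref{sec:rl} proves the three theorems. Section~\ref{sec:example} compares the two certificates on an example, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write \(|\cdot|\) for the Euclidean norm, and \(\|\cdot\|_2\) and \(\|\cdot\|_F\) for the spectral and Frobenius norms. The space \(\mathcal S^n\) of symmetric matrices carries the semidefinite order, and \(\mathcal S^n_{++}\) is its positive definite cone. The augmented filtration \(\{\mathcal F_t\}\) is generated by a scalar Brownian motion \(W\) and an independent Poisson random measure with L\'evy measure \(\lambda\) on \(\mathcal E=\mathbb R\setminus\{0\}\). The compensated measure is \(\widetilde N\), and \(\Et\) is conditional expectation. Controls are represented by their predictable versions, so a feedback \(KX\) means \(KX(s-)\). Player indices \(i,j\) range over \(1,\ldots,N\).

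\section{Nash Equilibrium and Second Moments for \texorpdfstring{\(N\)}{N}-Player Games}
\label{sec:game}
This section contains all the stochastic calculus in the paper. Stack the controls \(u_j\in\mathbb R^{m_j}\) into \(u\in\mathbb R^m\), and the gains \(K_j\in\mathbb R^{m_j\times n}\) into \(K\in\mathbb R^{m\times n}\). Put \(B=[B_1\ \cdots\ B_N]\), and define \(D\) and \(F(e)\) likewise. The state satisfies \(X(0)=x\in\mathbb R^n\) and
\begin{equation}
\label{eq:sde}
\dd X=(AX+Bu)\,\dd s+(CX+Du)\,\dd W+\int_{\mathcal E}\bigl(E(e)X(s-)+F(e)u\bigr)\widetilde N(\dd s,\dd e),
\end{equation}
where \(A,B,C,D\) are constant and \(E,F\) are deterministic and square integrable with respect to \(\lambda\). Besides It\^o's formula, we use one textbook fact~\cite{kunita}. Suppose that \(u\) is a linear feedback plus a predictable process \(v\) with \(\EE\int_0^T|v|^2\dd s<\infty\) for all \(T\). Then~\eqref{eq:sde} has a unique c\`adl\`ag strong solution, and \(\EE\sup_{s\le T}|X(s)|^2<\infty\) for all \(T\). All controls below are of this kind.

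The cost of player \(i\) is
\[
J_i(x;u)=\EE\int_0^\infty c_i(X,u)\,\dd s,\qquad
c_i(x,u):=x^\top N_ix+\sum_j u_j^\top R_{ij}u_j,
\]
where \(N_i\) and \(R_{ij}\) are positive definite.

\begin{definition}
A control \(u\) is admissible for \(x\) if \(\EE\int_0^\infty|u|^2\dd s<\infty\) and \(\EE|X(s)|^2\to0\). The set \(\mathcal G\) of mean-square stabilizing gains consists of those \(K\) for which \(u=KX\) gives \(\EE|X(s)|^2\to0\) for every \(x\).
\end{definition}

\noindent\textbf{Problem.} Find a \emph{closed-loop Nash equilibrium}. This is a gain \(K\) such that, for every \(x\) and \(i\), the control \(KX\) is admissible and \(J_i(x;KX)\le J_i(x;u)\) for all admissible \(u\) that satisfy \(u_j=K_jX\), \(j\ne i\), along their own state process.

\medskip
For \(P\in\mathcal S^n\), define
\begin{align*}
\mathcal A(x,u;P):={}&2x^\top P(Ax+Bu)+(Cx+Du)^\top P(Cx+Du)\\
&+\int_{\mathcal E}\bigl(E(e)x+F(e)u\bigr)^\top P\bigl(E(e)x+F(e)u\bigr)\lambda(\dd e).
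\end{align*}
The Hamiltonian of player \(i\) is \(\mathcal H_i:=c_i+\mathcal A\). The Lyapunov operator \(\mathcal L_K\) on \(\mathcal S^n\), its flow \(U_K\), and the running-cost matrix \(W_i(K)\in\mathcal S^n_{++}\) are defined by
\[
x^\top(\mathcal L_KP)x=\mathcal A(x,Kx;P),\qquad
U_K(s)=\exp(s\mathcal L_K),\qquad
x^\top W_i(K)x=c_i(x,Kx).
\]

\begin{lemma}[Second moments]
\label{lem:ito}
For \(P\in\mathcal S^n\) and \(0\le t\le T\),
\begin{equation}
\label{eq:dynkin}
\Et\bigl[X(T)^\top PX(T)\bigr]-X(t)^\top PX(t)=\Et\int_t^T\mathcal A(X,u;P)\,\dd s.
\end{equation}
If \(u=KX\) and the system is started from \(x\) at time \(t\), then
\begin{equation}
\label{eq:flow}
\Et\bigl[X(t+s)^\top PX(t+s)\bigr]=x^\top\bigl(U_K(s)P\bigr)x,\qquad s\ge0.
\end{equation}
\end{lemma}
\begin{proof}
By It\^o's formula, \(X^\top PX-\int_0^\cdot\mathcal A(X,u;P)\,\dd s\) is a local martingale. On \([0,T]\) it is dominated by a multiple of the integrable variable \(\sup_{s\le T}|X(s)|^2+\int_0^T|u|^2\dd s\). It is therefore a martingale, which is~\eqref{eq:dynkin}. In~\eqref{eq:flow} the state is independent of \(\mathcal F_t\), so the left side is a deterministic linear functional \(\phi_s\) of \(P\). By~\eqref{eq:dynkin}, \(\phi_s=\phi_0+\int_0^s\phi_r\circ\mathcal L_K\,\dd r\), and hence \(\phi_s=\phi_0\circ U_K(s)\).
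\end{proof}

\begin{lemma}[Stability and values]
\label{lem:value}
Put \(g_K(s):=\tr\bigl(U_K(s)I_n\bigr)\).
\begin{enumerate}
\item[(i)] Each \(U_K(s)\) preserves order, the set \(\mathcal G\) is open, and
\[
K\in\mathcal G\iff g_K(s)<1\text{ for some }s>0\iff U_K(s)\to0\text{ as }s\to\infty.
\]
\item[(ii)] For \(K\in\mathcal G\), the operator \(\mathcal L_K\) is invertible, and
\begin{equation}
\label{eq:value}
\mathcal P_i(K):=-\mathcal L_K^{-1}W_i(K)=\int_0^\infty U_K(s)W_i(K)\,\dd s\in\mathcal S^n_{++}.
\end{equation}
Moreover, \(KX\) is admissible and \(J_i(x;KX)=x^\top\mathcal P_i(K)x\).
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Order preservation is immediate from~\eqref{eq:flow}. Applied to \(\pm P\le\|P\|_2I_n\), it gives \(\|U_K(s)P\|_2\le g_K(s)\|P\|_2\). By the semigroup property, the second condition thus implies the third. By~\eqref{eq:flow} with \(P=I_n\), the third implies the first and the first implies the second. The second condition is open in \(K\).

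(ii) If \(\mathcal L_KZ=0\), then \(Z=U_K(s)Z\to0\). So \(\mathcal L_K\) is invertible. For \(P=\mathcal P_i(K)\), integrating \(\frac{\dd}{\dd s}U_K(s)P=-U_K(s)W_i(K)\) gives
\begin{equation}
\label{eq:window}
P-U_K(h)P=\int_0^hU_K(s)W_i(K)\,\dd s,\qquad h>0.
\end{equation}
Letting \(h\to\infty\) gives the integral in~\eqref{eq:value}. It is positive definite, since the integrand is continuous, positive semidefinite, and positive definite at \(s=0\). By~\eqref{eq:flow}, its quadratic form is \(J_i(x;KX)\). This cost is finite and all \(R_{ij}>0\), so \(KX\) is admissible.
\end{proof}

For \(K\in\mathcal G\) and \(P_i=\mathcal P_i(K)\), define block matrices
\begin{equation}
\label{eq:MN}
\begin{aligned}
[\mathcal M(K)]_{ij}&:=\mathbf 1_{\{i=j\}}R_{ii}+D_i^\top P_iD_j+\int_{\mathcal E}F_i^\top P_iF_j\,\dd\lambda,\\
[\mathcal N(K)]_i&:=B_i^\top P_i+D_i^\top P_iC+\int_{\mathcal E}F_i^\top P_iE\,\dd\lambda.
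\end{aligned}
\end{equation}
They are the coefficients of each player's gradient in its own control:
\begin{equation}
\label{eq:grad}
\tfrac12\nabla_{u_i}\mathcal H_i(x,u;P_i)=[\mathcal M(K)u+\mathcal N(K)x]_i.
\end{equation}
The definition of \(P_i\) says precisely that
\begin{equation}
\label{eq:zero}
\mathcal H_i(x,Kx;P_i)=0\qquad\text{for all }x.
\end{equation}

\begin{lemma}[Verification]
\label{lem:nash}
If \(K\in\mathcal G\) and \(\mathcal M(K)K+\mathcal N(K)=0\), then \(K\) is a closed-loop Nash equilibrium.
\end{lemma}
\begin{proof}
Fix \(u_j=K_jx\) for \(j\ne i\). The function \(u_i\mapsto\mathcal H_i(x,u;P_i)\) is convex because \(P_i>0\) and \(R_{ii}>0\). By~\eqref{eq:grad} and~\eqref{eq:zero}, its gradient and its value vanish at \(K_ix\). It is therefore nonnegative, that is, \(c_i\ge-\mathcal A(\cdot,\cdot;P_i)\). Along any admissible deviation \(u\) of player \(i\), identity~\eqref{eq:dynkin} now gives
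\[
J_i(x;u)\ge x^\top P_ix-\EE\bigl[X(T)^\top P_iX(T)\bigr]\xrightarrow[T\to\infty]{}x^\top P_ix=J_i(x;KX).\qedhere
\]
\end{proof}

\section{Convergence of the Reinforcement Learning Algorithms}
\label{sec:rl}
We now treat the two algorithms of~\cite{wang}. As in that paper, all expectations are exact. We omit the stopping rules, which only truncate the sequences.

\subsection{Partially model-free policy iteration}
The iteration map and its domain are
\[
\mathcal T(K):=-\mathcal M(K)^{-1}\mathcal N(K),\qquad
\mathcal D:=\{K\in\mathcal G:\mathcal M(K)\text{ is nonsingular}\}.
\]

\begin{algorithm}[H]
\caption{Simultaneous policy iteration~\cite{wang}}
\label{alg:pi}
\textbf{Initialize:} Take \(K^{(0)}\in\mathcal D\), a time \(t\ge0\), and a window length \(h>0\). For \(l=0,1,\ldots\):
\begin{itemize}
\item \textbf{Policy Evaluation:} With \(u=K^{(l)}X\), let \(P_i^{(l+1)}\) be the matrix \(P\in\mathcal S^n\) such that, for all starting states \(X(t)=x\),
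\begin{equation}
\label{eq:eval}
x^\top Px-\Et\bigl[X(t+h)^\top PX(t+h)\bigr]=\Et\int_t^{t+h}c_i(X,u)\,\dd s.
\end{equation}
\item \textbf{Policy Improvement:} Form \(\mathcal M,\mathcal N\) by~\eqref{eq:MN} with \(P_i=P_i^{(l+1)}\), and set \(K^{(l+1)}=-\mathcal M^{-1}\mathcal N\).
\end{itemize}
\end{algorithm}

\begin{lemma}[The iteration map]
\label{lem:map}
If \(K^{(l)}\in\mathcal D\), then step \(l\) is well defined and returns \(P_i^{(l+1)}=\mathcal P_i(K^{(l)})\) and \(K^{(l+1)}=\mathcal T(K^{(l)})\). The set \(\mathcal D\) is open, and \(\mathcal P_i\) and \(\mathcal T\) are smooth on it.
\end{lemma}
\begin{proof}
Let \(K=K^{(l)}\). By~\eqref{eq:flow}, equation~\eqref{eq:eval} is~\eqref{eq:window}, so \(\mathcal P_i(K)\) solves it. The difference \(Z\) of two solutions satisfies \(Z=U_K(h)Z=U_K(kh)Z\to0\) as \(k\to\infty\), so the solution is unique. Next, \(\mathcal L_K\) and \(W_i(K)\) are polynomial in \(K\). By Cramer's rule, \(\mathcal P_i\) is rational with no pole in the open set \(\mathcal G\). Hence \(\mathcal D\) is open, and \(\mathcal T\) is rational with no pole in \(\mathcal D\).
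\end{proof}

Fix \(K^{(0)}\in\mathcal D\), a radius \(\delta>0\), and any norm \(\|\cdot\|_*\) on gains. We use the same symbol for the induced operator norm, and write \(\mathcal T'\) for the Fr\'echet derivative. Put
\[
\bar B:=\{K:\|K-K^{(0)}\|_*\le\delta\},\qquad \eta:=\|\mathcal T(K^{(0)})-K^{(0)}\|_*.
\]
The next assumption is~\cite[Assumption~2]{wang}.

\begin{assumption}
\label{ass:ball}
We have \(\bar B\subset\mathcal D\), and there is \(q\in[0,1)\) with \(\|\mathcal T'\|_*\le q\) on \(\bar B\) and \(\eta\le(1-q)\delta\).
\end{assumption}

\begin{theorem}[Local geometric convergence]
\label{thm:pi}
Under Assumption~\ref{ass:ball}, the following hold.
\begin{enumerate}
\item[(i)] The map \(\mathcal T\) is a \(q\)-contraction of \(\bar B\) into itself. It has exactly one fixed point \(K^*\) there, and \(\|K^*-K^{(0)}\|_*\le\eta/(1-q)\).
\item[(ii)] Algorithm~\ref{alg:pi} is well defined. For all \(l\ge0\), \(K^{(l)}\in\mathcal G\) and \(\|K^{(l)}-K^*\|_*\le q^l\eta/(1-q)\).
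\item[(iii)] All \(P_i^{(l+1)}\) are positive definite, and \(\|P_i^{(l+1)}-\mathcal P_i(K^*)\|_F\le L_iq^l\eta/(1-q)\) for constants \(L_i>0\) independent of \(l\).
\item[(iv)] The gain \(K^*\) is a closed-loop Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
By the mean value inequality, \(\mathcal T\) is \(q\)-Lipschitz on the convex set \(\bar B\). Thus \(\|\mathcal T(K)-K^{(0)}\|_*\le q\delta+\eta\le\delta\) for \(K\in\bar B\). By Lemma~\ref{lem:map} and induction, the algorithm produces \(K^{(l+1)}=\mathcal T(K^{(l)})\in\bar B\subset\mathcal D\), with \(\|K^{(l+1)}-K^{(l)}\|_*\le q^l\eta\). Summing these increments gives a limit \(K^*\in\bar B\) and the bounds in (i) and (ii). The limit is a fixed point by continuity, and it is the only one in \(\bar B\) since \(q<1\).

The smooth map \(\mathcal P_i\) is Lipschitz on the compact convex set \(\bar B\) and takes values in \(\mathcal S^n_{++}\), which gives (iii). Finally, \(\mathcal T(K^*)=K^*\) means \(\mathcal M(K^*)K^*+\mathcal N(K^*)=0\), so Lemma~\ref{lem:nash} gives (iv).
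\end{proof}

We turn to the certificate. Its bounds are imposed only at points where the quantities are defined. In particular, the ball is not assumed to be stabilizing.

\begin{assumption}
\label{ass:cert}
There are constants \(L_{\mathcal M},L_{\mathcal T}>0\) such that:
\begin{enumerate}
\item[(a)] \(\|\mathcal M(K)-\mathcal M(K^{(0)})\|_2\le L_{\mathcal M}\|K-K^{(0)}\|_*\) on \(\bar B\cap\mathcal G\), and \(L_{\mathcal M}\delta<\sigma_{\min}(\mathcal M(K^{(0)}))\);
\item[(b)] \(\|\mathcal T'(K)-\mathcal T'(K^{(0)})\|_*\le L_{\mathcal T}\|K-K^{(0)}\|_*\) on \(\bar B\cap\mathcal D\), and \(q:=\|\mathcal T'(K^{(0)})\|_*+L_{\mathcal T}\delta<1\);
\item[(c)] \(\eta\le(1-q)\delta\).
\end{enumerate}
\end{assumption}

\begin{theorem}[Certificate with no stability test]
\label{thm:cert}
For \(K^{(0)}\in\mathcal D\), Assumption~\ref{ass:cert} implies Assumption~\ref{ass:ball} with the same \(q\). Hence \(\bar B\subset\mathcal D\), and all conclusions of Theorem~\ref{thm:pi} hold.
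\end{theorem}
\begin{proof}
By (a), \(\mathcal M\) is bounded and nonsingular on \(\bar B\cap\mathcal G\). By (b), \(\|\mathcal T'\|_*\le q\) there. So it is enough to show that \(\bar B\subset\mathcal G\).

Suppose not. Since \(\mathcal G\) is open, some segment in \(\bar B\) starting at \(K^{(0)}\) has a first point \(\widehat K\notin\mathcal G\). Let \(K\to\widehat K\) along \([K^{(0)},\widehat K)\). On this segment \(\mathcal M\) and \(\mathcal T\) are bounded, and so is \(\mathcal N=-\mathcal M\mathcal T\).

Choose \(c\) with \(c^{-1}I_n\le W_j\le cI_n\) on \(\bar B\) for all \(j\). By~\eqref{eq:value} and order preservation,
\[
\mathcal P_i(K)\le c^2\mathcal P_j(K)\ \text{ for all }i,j,\qquad
p(K):=\tr\mathcal P_1(K)\ge c^{-1}\int_0^\infty g_K(s)\,\dd s.
\]
Lemma~\ref{lem:value}(i) gives \(g_{\widehat K}\ge1\), so \(p(K)\to\infty\) by Fatou's lemma. Along a subsequence, each \(\mathcal P_j(K)/p(K)\) therefore converges to a matrix \(Z_j\), with \(\tr Z_1=1\) and \(0\le Z_1\le c^2Z_j\).

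Divide the bounded blocks \([\mathcal M]_{jj}\) and \([\mathcal N]_j\) in~\eqref{eq:MN} by \(p(K)\) and pass to the limit. The first gives
\[
D_j^\top Z_jD_j+\int_{\mathcal E}F_j^\top Z_jF_j\,\dd\lambda=0,
\]
so \(Z_jD_j=0\), and \(Z_jF_j=0\) \(\lambda\)-a.e. The second then gives \(Z_jB_j=0\). Since \(\ker Z_j\subset\ker Z_1\) for every \(j\), we obtain \(Z_1B=0\), \(Z_1D=0\), and \(Z_1F=0\) \(\lambda\)-a.e. Thus \(\mathcal A(x,u;Z_1)\) does not depend on \(u\), and
\[
\mathcal L_{K^{(0)}}Z_1=\mathcal L_{\widehat K}Z_1
=\lim\frac{\mathcal L_K\mathcal P_1(K)}{p(K)}=-\lim\frac{W_1(K)}{p(K)}=0.
\]
This contradicts the invertibility of \(\mathcal L_{K^{(0)}}\).
\end{proof}

\begin{remark}
\label{rem:compare}
The certificate in~\cite[Assumption~3]{wang} uses the norm \(\|K\|_*=(\sum_j\|K_j\|_2^2)^{1/2}\) and imposes (a)--(c) on all of \(\bar B\). It also requires \(S\in\mathcal S^n_{++}\) and \(\alpha>0\) with
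\begin{equation}
\label{eq:margin}
\mathcal L_{K^{(0)}}S\le-\alpha I_n,\qquad a_1\delta+a_2\delta^2<\alpha,
\end{equation}
for explicit constants \(a_1\ge2\|S\|_2(\sum_j\|B_j\|_2^2)^{1/2}\) and \(a_2\ge0\). Theorem~\ref{thm:cert} does not use~\eqref{eq:margin}, so it contains~\cite[Theorem~2]{wang}. A stability margin may still be a convenient way to compute \(L_{\mathcal M}\) and \(L_{\mathcal T}\).
\end{remark}

\subsection{Model-free off-policy Q-learning}
Let \(X\) be driven by a fixed behavior control \(\widetilde u\), and fix times \(0\le t_0<\cdots<t_r\). Given a target gain \(K\), the unknown for player \(i\) is a quadratic form \(\mathcal Q_i\) in \((x,u)\). Put \(V_i(x):=\mathcal Q_i(x,Kx)\). The regression of~\cite{wang} requires, on each window \([t,T]=[t_{k-1},t_k]\), that
\begin{equation}
\label{eq:reg}
V_i(X(t))-\Et V_i(X(T))+\Et\int_t^T\bigl[\mathcal Q_i(X,\widetilde u)-V_i(X)\bigr]\dd s
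=\Et\int_t^Tc_i(X,\widetilde u)\,\dd s.
\end{equation}
This is a linear system in the coefficients of \(\mathcal Q_i\). Denote its matrix by \(\Phi(K)\).

\begin{algorithm}[H]
\caption{Off-policy Q-learning~\cite{wang}}
\label{alg:q}
\textbf{Initialize:} Take \(K^{(0)}\in\mathcal D\) and the behavior data \((X,\widetilde u)\). For \(l=0,1,\ldots\):
\begin{itemize}
\item \textbf{Policy Evaluation:} Solve~\eqref{eq:reg} with \(K=K^{(l)}\), and let \(P_i^{(l+1)}\) be the symmetric matrix of \(V_i\).
\item \textbf{Policy Improvement:} Find \(K^{(l+1)}\) such that \(\nabla_{u_i}\mathcal Q_i(x,K^{(l+1)}x)=0\) for all \(i\) and \(x\).
\end{itemize}
\end{algorithm}

\begin{assumption}[Excitation]
\label{ass:pe}
For each \(K\in\bar B\), the matrix \(\Phi(K)\) has full column rank almost surely.
\end{assumption}

This follows from the positive lower bound on \(\sigma_{\min}(\Phi)\) in~\cite[Assumption~4]{wang}.

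\begin{theorem}[Convergence of Q-learning]
\label{thm:q}
Under Assumptions~\ref{ass:ball} and~\ref{ass:pe}, Algorithms~\ref{alg:pi} and~\ref{alg:q}, both started at \(K^{(0)}\), almost surely produce the same gains and value matrices. The conclusions of Theorem~\ref{thm:pi} therefore hold for Algorithm~\ref{alg:q}.
\end{theorem}
\begin{proof}
Let \(K\in\bar B\), \(P_i=\mathcal P_i(K)\), and \(\mathcal Q_i(x,u):=x^\top P_ix+\mathcal H_i(x,u;P_i)\). By~\eqref{eq:zero}, \(V_i(x)=x^\top P_ix\), and so \(\mathcal Q_i-V_i=c_i+\mathcal A(\cdot,\cdot;P_i)\). Equation~\eqref{eq:reg} then reduces to~\eqref{eq:dynkin}. Hence \(\mathcal Q_i\) solves the regression, and by Assumption~\ref{ass:pe} it is the only solution. By~\eqref{eq:grad}, the improvement step returns \(\mathcal T(K)\). Induction on \(l\) completes the proof.
\end{proof}

\section{An Explicit Example}
\label{sec:example}
This section shows that deleting~\eqref{eq:margin} enlarges the set of certified initial gains. Take \(N=2\), \(n=m_1=m_2=1\), \(\lambda(\mathcal E)=1\), \(N_i=6\), and \(R_{ij}=1\). For a real parameter \(\theta\), let
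\[
A=-\theta^2/2,\quad B_1=B_2=3-\theta,\quad C=\theta,\quad D_1=D_2=1,\quad E=0,\quad F_1=-F_2=1.
\]
The norm in Remark~\ref{rem:compare} is then Euclidean. The operator \(\mathcal L_K\) is multiplication by \(-\gamma(K)\), where \(\gamma(K)=-6(K_1+K_2)-2|K|^2\le9\). On \(\mathcal G=\mathcal D=\{\gamma>0\}\), and with \(K^*=(-1,-1)^\top\), both players have the value
\[
P=\frac{6+|K|^2}{\gamma(K)}=1+\frac{3|K-K^*|^2}{\gamma(K)},\qquad\text{and}\qquad
\mathcal M=(1+2P)I_2,\qquad \mathcal T(K)=\frac{3P}{1+2P}\,K^*.
\]
None of these depends on \(\theta\). Also \(\gamma(K^*)=8\), \(\mathcal T(K^*)=K^*\), and \(\mathcal T'(K^*)=0\).

Take \(L_{\mathcal M}\) and \(L_{\mathcal T}\) to be Lipschitz constants of \(\mathcal M\) and \(\mathcal T'\) on a fixed closed disc in \(\mathcal D\) around \(K^*\). Let \(|K^{(0)}-K^*|=\varepsilon\) and \(\delta=2\varepsilon\). Then \(q=O(\varepsilon)\) and \(\eta=\varepsilon+O(\varepsilon^2)\). So for a fixed small \(\varepsilon>0\), we have \(\eta>0\), and Assumption~\ref{ass:cert} holds for every \(\theta\).

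At the same \(K^{(0)}\), test~\eqref{eq:margin} requires \(2\sqrt2\,|\theta-3|\,S\delta<\alpha\le9S\), while the residual test requires \(\delta\ge\eta\). Once \(2\sqrt2\,|\theta-3|\,\eta\ge9\), no choice of \(S\), \(\alpha\), and \(\delta\) satisfies the original certificate.

\section{Conclusion}
\label{sec:conclusion}
We have derived the three convergence theorems of~\cite{wang} from one It\^o identity and finite-dimensional arguments. The second-moment flow replaces the Lyapunov stability theorem and the vanishing-window limit. A blow-up argument replaces the perturbation estimates and removes one hypothesis from the certificate. As in~\cite{wang}, the results are local and assume exact expectations. The effect of sampling error is not addressed here.

\end{document}
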